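\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,cite}

\newtheorem{problem}{Problem}
\newtheorem{define}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\D}{\mathcal D}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\Le}{\mathcal L}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\epsilon}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}

\begin{document}

\title{\LARGE\bf The Asymptotic Communication Cost of Exact Resilient Leader-Follower Consensus on Known Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a strongly robust network, followers can track a time-varying reference exactly, despite an $F$-local set of misbehaving leaders and followers, by relaying whole reference values. This paper determines how much communication exact tracking requires. Suppose that each reference value consists of $d$ symbols, the digraph is fixed and known, and the algorithm is deterministic. The optimal number of symbols broadcast per agent and state update is then $(1+o(1))d/\kappa$ as $d\to\infty$, and tracking is impossible if $\kappa=0$. Here $\kappa$ is a cut number which removes one adversarial set from every cut, and two from cuts that have no return path. If the links among followers are undirected, the same expression gives the optimal number of one-symbol time steps between updates. For strongly robust digraphs and real symbols we also give a bound on the number of steps which holds for every $d$ and is within a factor of two of the worst-case optimum. Symbols lie in a finite field, or are real numbers processed by semialgebraic rules.
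\end{abstract}

\section{Introduction}

A multi-agent system is resilient if its normally behaving agents reach their objective even though some unidentified agents send false information. For consensus, resilience is usually obtained by combining a local filtering rule with a robustness condition on the network \cite{leblanc}. In the leader-follower version of the problem the agents must reproduce a reference that only the leaders receive. When this reference varies with time, a new value has to cross the network before every state update, so the available communication limits how often the agents can move.

Usevitch and Panagou \cite{up} solved this problem with the Multi-Source Resilient Propagation Algorithm (MS-RPA), which builds on certified propagation \cite{koo}. Their main theorem assumes an $F$-local adversarial set, a digraph that is strongly $(2F+1)$-robust with respect to the leaders, and $\eta>N$ communication steps per update, where $N$ is the number of followers. It concludes that tracking is exact from the first update on. Applied one coordinate at a time to a reference with $d$ coordinates, it asks for $Nd$ rounds of scalar broadcasts per update. We ask what the same conclusion really costs.

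Related work on tracking has concentrated on graph conditions. Yuan and Ishii give necessary and sufficient conditions for multi-hop filtering algorithms to follow a constant reference \cite{yi24}, or a moving one with bounded error \cite{yi25}. For the broadcast of a single value, the exact condition for certified propagation is given in \cite{tvb}, and solvability with known topology is characterized by pair cuts \cite{pp,pps}. These results do not determine the amount of communication.

Communication rates have been studied in network coding. Errors on any $z$ unit links reduce the minimum cut by $2z$ \cite{cy}. Adversarial nodes are harder to treat. Cut-set upper bounds that account for feedback are known \cite{ktt,khea}, and \cite{ktt} attains such a bound on a class of planar networks. Tian et al.\ \cite{tjbk} attain the minimum cut that remains after the adversary is deleted, using secret keys shared between the source and every node and allowing a small probability of error. For error-free broadcast from a possibly faulty source, with at most $f<n/3$ faults in a $(2f+1)$-connected network of $n$ nodes, Liang and Vaidya \cite{lv} attain at least one third of the capacity. To our knowledge, no earlier formula gives the cost of error-free tracking on an arbitrary digraph.

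The contributions below concern deterministic algorithms, which must be semialgebraic when symbols are real.
\begin{itemize}
\item On every fixed, known digraph, the optimal number of symbols broadcast per agent and update is $(1+o(1))d/\kappa$, with $\kappa$ as in Definition~\ref{def:kappa} (Theorem~\ref{thm:load}). Strong robustness is replaced by the necessary condition $\kappa\geq1$. This result allows messages of varying length.
\item Suppose that the links among followers are undirected, while links to and from leaders are arbitrary. With one symbol per step and known topology, the optimal $\eta$ is $(1+o(1))d/\kappa$ (Theorem~\ref{thm:rate}). For large $d$ this improves on $Nd$ by the factor $N\kappa$.
\item On every strongly $r$-robust digraph with $r>2F$, about $2(d+N)/(r-2F)$ steps of one real symbol suffice without knowledge of the topology (Theorem~\ref{thm:finite}). This is within a factor of two of the worst-case optimum, and the general form of the bound contains the condition of \cite{up} as a special case.
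\end{itemize}
The first two results are asymptotic in $d$. Their constants are very large, and no claim of computational efficiency is made for them.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} contains the algorithms and proofs, Section~\ref{sec:examples} evaluates $\kappa$ on two families of networks, and Section~\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}
\label{sec:notation}

Let $\D=(\V,\E)$ be a simple digraph on $\V=\{1,\dots,n\}$, in which $(j,i)\in\E$ means that $i$ hears $j$. The in-neighbors of $i$ form the set $\V_i$. For $R\subseteq\V$ we write $\partial R=(\bigcup_{i\in R}\V_i)\setminus R$, and $\D-R$ is the digraph induced on $\V\setminus R$. Paths are directed and may consist of a single vertex.

Throughout, $\K$ is either a finite field or $\R$. We use the following \emph{dimension bound}: if a map $\K^d\to\K^{d'}$ is injective, and is semialgebraic in the case $\K=\R$, then $d'\geq d$. For finite $\K$ this follows by counting. For $\R$ it holds because semialgebraic bijections preserve dimension \cite[Sec.~2.8]{bcr}.

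\subsection{Resilient Consensus Preliminaries}

\begin{define}[\cite{koo,leblanc}]
A set $\A\subseteq\V$ is \emph{$F$-local} if $|\V_i\cap\A|\leq F$ for every $i\notin\A$.
\end{define}

\begin{define}[\cite{ms}]
The digraph $\D$ is \emph{strongly $r$-robust} with respect to $\Le\subset\V$ if every nonempty $R\subseteq\V\setminus\Le$ has a member $i$ with $|\V_i\setminus R|\geq r$.
\end{define}

\section{Problem Formulation}
\label{sec:problem}

The agents are divided into leaders $\Le$ and followers $S_f$, with $N=|S_f|\geq1$. States are real vectors. The reference is $f_r(\tau)=\varphi(m_\tau)$, where $m_\tau\in\K^d$ is arbitrary and $\varphi$ is a known injection. For $\K=\R$ we take $\varphi$ to be the identity, so $d=1$ is the setting of \cite{up}. A finite $\K$ describes a reference quantized to $d$ digits.

Put $t_\tau=t_0+\tau\eta$. \emph{Period} $\tau\geq1$ consists of the steps $t_{\tau-1},\dots,t_\tau-1$, and the leaders know $m_\tau$ when it begins. States are constant during a period. Normal leaders $l$ and normal followers $i$ obey
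\begin{equation}
x_l(t_\tau)=f_r(\tau),\qquad x_i(t_\tau)=x_i(t_{\tau-1})+u_i(\tau).
\end{equation}
As in \cite{up}, a message becomes available one step after it is sent. The input $u_i(\tau)$ can therefore use the messages from the first $\eta-1$ steps of the period, which we call \emph{rounds}.

In each round, a normal agent broadcasts one word over $\K$ to all its out-neighbors. The word belongs to a prefix-free set fixed in advance for that round, so its length carries no free information. A missing or ill-formed word is read as a default word.

\begin{define}
The \emph{load} $W$ of an algorithm is the largest number of symbols that a normal agent broadcasts in one period of any execution. An algorithm has \emph{unit rate} if every word is a single symbol, in which case $W=\eta-1$.
\end{define}

The misbehaving agents form a fixed $F$-local set $\A$, which may contain leaders and followers. They know everything, may collude, and may send any words, including correct ones, and different words to different out-neighbors. All other agents are \emph{normal}.

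\begin{assume}
\label{as:alg}
Algorithms are deterministic. They may depend on $\D$, $\Le$ and $F$, but not on $\A$. If $\K=\R$, messages and inputs are semialgebraic functions of the agent's data.
\end{assume}

The last requirement allows any bounded number of arithmetic operations and comparisons. It rules out packing several reals into one by interleaving digits. It also lets a unit-rate algorithm over $\R$ use silence, as MS-RPA does: send $x$ for $x<0$, $x+1$ for $x\geq0$, and $0$ for silence.

\begin{problem}
\label{prob}
For $t_\tau\leq t<t_{\tau+1}$, let $e(t)$ be the maximum of $\|x_i(t)-f_r(\tau)\|$ over the normal followers. Guarantee that $e(t)=0$ for all $t\geq t_0+\eta$, for every reference, all initial states, every $F$-local $\A$ and every behavior of $\A$.
\end{problem}

It suffices that every normal follower learns $m_\tau$ in period $\tau$, since it can then apply $u_i(\tau)=f_r(\tau)-x_i(t_{\tau-1})$. We therefore describe a single period and write $m$ for $m_\tau$.

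\section{Main Results}
\label{sec:main}

The cost of Problem~\ref{prob} is governed by the following quantity.

\begin{define}
\label{def:kappa}
Let $\kappa_1$ be the minimum of $|\partial R\setminus\A|$ over all $F$-local $\A$ and all nonempty $R\subseteq S_f\setminus\A$.

A \emph{one-way cut} is a triple $(\A,\B,R)$, with $\A$ and $\B$ each $F$-local and $\emptyset\neq R\subseteq S_f\setminus(\A\cup\B)$, such that neither $\D-\A$ nor $\D-\B$ contains a path from $R$ to
\[
U=\partial R\setminus(\A\cup\B).
\]
Let $\kappa_2$ be the minimum of $|U|$ over all one-way cuts, or $\infty$ if there is none. Finally, put
\[
\kappa=\min(\kappa_1,\kappa_2).
\]
\end{define}

If $\D$ is strongly $r$-robust with respect to $\Le$, then $\kappa\geq r-2F$. Indeed, some member of $R$ has $r$ in-neighbors outside $R$, and at most $F$ of them lie in each of $\A$ and $\B$.

The first Lemma gives the lower bound. Its proof adapts the cut-set arguments of \cite{ktt,khea}. When $U=\emptyset$ it reduces to the pair-cut argument of \cite{pp,pps}.

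\begin{lemma}
\label{lem:lower}
If $\kappa=0$, Problem~\ref{prob} has no solution. If $\kappa\geq1$, every solution has $W\geq d/\kappa$.
\end{lemma}

\begin{proof}
Consider the first period, and fix the initial states and all reference values other than $m$. By prefix-freeness, the words of a normal agent can be recovered from their concatenation padded with zeros to length $W$. Call this element of $\K^W$ its transcript.

Let $\A$ and $R$ attain $\kappa_1$, and let $\A$ send fixed words. Everything received in $R$ is determined by the transcripts of $\partial R\setminus\A$. These must depend injectively on $m$, so $\kappa_1\geq1$ and $\kappa_1W\geq d$ by the dimension bound.

Now let $(\A,\B,R)$ be a one-way cut. Suppose that two values $m\neq m'$ give $U$ the same transcripts when nobody misbehaves. We construct, round by round, an execution $X$ with data $(\A,m)$ and an execution $Y$ with data $(\B,m')$.

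Let $P$ be the set of agents outside $\A$ that cannot be reached from $R$ in $\D-\A$. Then $U\subseteq P$, $P\cap R=\emptyset$ and $\partial P\subseteq\A$. In $X$, the agents of $\A$ send to $P$ their words from the fault-free execution with value $m$. By induction on the round, $P$ behaves as in that execution. Define $Y$ in the same way from $\B$ and $m'$. Then $U$ sends the same words in $X$ and $Y$.

In $X$, each agent of $\A\setminus\B$ sends to $R$ what it broadcasts in $Y$. In $Y$, each agent of $\B\setminus\A$ sends to $R$ what it broadcasts in $X$. All remaining adversarial words are the default word. This is well defined because the word of a normal agent depends only on earlier rounds. By induction, the members of $R$ receive the same words in both executions. They apply the same inputs, so they fail in one of the two.

Hence the fault-free transcripts of $U$ depend injectively on $m$, which gives $U\neq\emptyset$ and $|U|W\geq d$.
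\end{proof}

Assume from now on that $\kappa\geq1$. Attaining this bound raises three difficulties:
\begin{enumerate}
\item A follower may have to forward data before it can verify them, so normal agents also send incorrect data.
\item A follower that notices an error may have no path on which to ask a leader for help.
\item The agents may be unable to agree on whether an error has occurred, or on who caused it.
\end{enumerate}
The algorithm divides $m$ into blocks. Each block goes through a coding phase, followed by an audit phase which is expensive only when an alarm is raised.

\emph{Labels.} Fix an integer $T>N$ and put $k=\kappa(T-N)$. For $i,j\in\V$ and $1\leq s\leq T$, take a row $\zeta_{i,s}$ of $k$ indeterminates, and an indeterminate $\xi_{i,s,j,s'}$ for each $s'<s$. The finite set $\G_s$ of \emph{slot-$s$ labels} is defined recursively. It consists of the rows $\zeta_{i,s}$ and all sums
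\[
\sum_{(j,s')\in I}\xi_{i,s,j,s'}\,g_{j,s'},\qquad g_{j,s'}\in\G_{s'},
\]
where $i\in\V$ and $I\subseteq\V\times\{1,\dots,s-1\}$. Labels are thus rows of polynomials over $\K$, and $0\in\G_s$.

Consider all square matrices of order at most $kn$ whose entries are, up to sign, coordinates of labels. There are finitely many. Choose a point $\omega$ at which the product of their nonzero determinants does not vanish. Such a point exists over $\K'=\R$ if $\K=\R$, and over every sufficiently large finite extension $\K'$ of $\K$ otherwise. Let $\sigma=[\K':\K]$. Evaluation at $\omega$ preserves the rank of every matrix with such entries and at most $kn$ columns. None of these choices depends on $d$.

\emph{Coding phase.} A \emph{block} is a $k\times\ell$ matrix $M$ over $\K'$. A slot-$s$ \emph{packet} is a pair $(g,y)$, where $g\in\G_s$ is transmitted as an index and $y$ is a row of length $\ell$ over $\K'$. The packet is \emph{correct} if $y=g(\omega)M$. In slot $s=1,\dots,T$, leader $l$ broadcasts the correct packet with label $\zeta_{l,s}$, and follower $i$ broadcasts
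\begin{equation}
\label{eq:mix}
\Big(\sum\xi_{i,s,j,s'}\,g_{j,s'},\ \sum\xi_{i,s,j,s'}(\omega)\,y_{j,s'}\Big).
\end{equation}
The sums run over $j\in\V_i$ and $s'<s$, and $(g_{j,s'},y_{j,s'})$ is the packet that $i$ recorded from $j$ in slot $s'$. The default packet is $(0,0)$, which is correct. Follower $i$ is \emph{consistent} if some matrix $Z_i$ satisfies $y=g(\omega)Z_i$ for all its recorded packets.

\emph{Audit phase.} Some followers are \emph{initially alarmed}. The \emph{view} of an agent after stage $0$ consists of its alarm status, its recorded packets and, for a leader, $M$. The alarm time $\alpha_i$ is $0$ if $i$ is initially alarmed. Otherwise it is the first stage in which $i$ records a report, or $\infty$ if there is none.

In stage $h=1,\dots,H$, each leader or follower with $\alpha_i<h$ broadcasts a \emph{report}, namely its view after stage $h-1$. Every other agent broadcasts the default word \emph{quiet}. The recorded messages are appended to the view. Quiet is the symbol $0$, and a report is the symbol $1$ followed by a string whose length is fixed for each stage. By induction on $h$, this length is $O(\ell)$ for fixed $\D$, $T$ and $H$.

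A run of the two phases is \emph{regular} if its misbehaving set is $F$-local and every normal agent records the messages of its normal in-neighbors unchanged. For misbehaving in-neighbors, any well-formed messages may be recorded. To \emph{decode by audit}, an agent outputs the block of a regular run that would produce its final view. In Algorithm~\ref{alg}, only runs that follow the alarm rule of step 2 are considered. Lemma~\ref{lem:audit} will show that the output is unique whenever it is used. Over $\R$, this decoding is semialgebraic by the Tarski--Seidenberg theorem \cite{bcr}.

\begin{algorithm}
\caption{\textsc{Audited Coded Propagation}}
\label{alg}
\textbf{At the start of each period:} Put $H=n^2+2n$ and $\ell=\ceil{d/(\sigma kG)}$, where $G$ is a parameter. The leaders pad $m$ and divide it into $G$ blocks. Each follower $i$ sets counters $b_i(j,s)=0$ for $j\in\V_i$ and $s\leq T$.

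\textbf{For each block in turn:}
\begin{enumerate}
\item Run the coding phase. If $b_i(j,s)=n^{s-1}$, follower $i$ records $(0,0)$ in place of the slot-$s$ packet of $j$.
\item Run the audit phase, with exactly the inconsistent followers initially alarmed. An agent that has already recorded $n^{T+h-1}$ stage-$h$ reports from $j$ in this period records any further ones as quiet.
\item A follower $i$ with $\alpha_i>n$ outputs $Z_i$. A follower with $\alpha_i\leq n$ decodes by audit. It then \emph{charges} each incorrect recorded packet by adding $1$ to the corresponding $b_i(j,s)$.
\end{enumerate}
\end{algorithm}

\begin{remark}
The coding phase is generic linear network coding \cite{km}. Following a cheap check by a rarely needed expensive phase is the idea of dispute control \cite{bh}. Liang and Vaidya \cite{lv} combine that idea with linear equality checks along edges, which resemble \eqref{eq:edge} below. Their algorithm sends the checks separately from the data and has all nodes agree on the disputes. Algorithm~\ref{alg} uses the data packets as the checks and keeps only local counters. Its audit also succeeds when the alarm reaches no leader.
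\end{remark}

The next Lemma shows that an error cannot reach an agent without making that agent, or a follower upstream of it, inconsistent.

\begin{lemma}
\label{lem:code}
In a regular run with misbehaving set $\A$ and block $M$, the following hold.
\begin{enumerate}
\item[(a)] The labels broadcast by any $\kappa$ normal agents have rank $k$ at $\omega$.
\item[(b)] Let $P\subseteq\V\setminus\A$ satisfy $\partial P\subseteq\A$. If all followers in $P$ are consistent, then each of them has $Z_i=M$, and all packets broadcast by $P$ are correct.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g_{j,s}$ be the label broadcast by a normal agent $j$ in slot $s$. Obtain $\bar g_{j,s}$ from it by setting to zero every indeterminate $\xi$ whose third index lies in $\A$. All recorded labels are polynomials, so \eqref{eq:mix} gives, for every normal follower $i$,
\begin{equation}
\label{eq:bar}
\bar g_{i,s}=\sum_{j\in\V_i\setminus\A,\ s'<s}\xi_{i,s,j,s'}\,\bar g_{j,s'}.
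\end{equation}

\emph{Proof of (a):} Let $U$ be a set of $\kappa$ normal agents. Suppose that a set $C$ with $|C|<\kappa$ meets every path from $\Le\setminus\A$ to $U$ in $\D-\A$. Choose $u\in U\setminus C$, and let $R$ be the set of agents that reach $u$ in $\D-(\A\cup C)$. Then $R\subseteq S_f$ and $\partial R\setminus\A\subseteq C$, which contradicts $\kappa_1\geq\kappa$. By Menger's theorem, $\D-\A$ therefore contains $\kappa$ disjoint paths from leaders to $U$. We may assume that only the first vertex of each is a leader, so each has at most $N$ edges.

Index the $k$ unit vectors by pairs $(q,b)$, where $q$ is one of these paths and $1\leq b\leq T-N$. Assign values to the indeterminates as follows. The leader of $q$ sends unit vector $(q,b)$ in slot $b$. In slot $b+p$, the $p$th follower on $q$ gives coefficient $1$ to its predecessor's packet from slot $b+p-1$. Every other indeterminate is $0$.

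Under this assignment the labels of $U$ include all $k$ unit vectors, and $g_{j,s}$ and $\bar g_{j,s}$ take equal values. Hence both $\{g_{u,s}\}$ and $\{\bar g_{u,s}\}$, with $u\in U$ and $s\leq T$, have rank $k$ over the field of rational functions. The choice of $\omega$ gives (a).

\emph{Proof of (b):} Take an unknown column $\delta_i$ of length $k$ for each follower in $P$, and put $\delta_l=0$ for leaders. Consider the equations
\begin{equation}
\label{eq:edge}
g_{j,s}(\delta_i-\delta_j)=0
\end{equation}
for $i\in P\cap S_f$, $j\in\V_i\setminus\A$ and $s\leq T$.

First replace $g$ by $\bar g$, and take any solution over the rational functions. We claim that $\bar g_{i,s}\delta_i=0$ for all $i\in P$. This is clear for leaders. For followers it follows by induction on $s$, because \eqref{eq:bar} and the equations give
\[
\bar g_{i,s}\delta_i=\sum_{j\in\V_i\setminus\A,\ s'<s}\xi_{i,s,j,s'}\,\bar g_{j,s'}\delta_j=0.
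\]
Consequently $\bar g_{j,s}\delta_i=\bar g_{j,s}\delta_j=0$ for all $j\in\V_i\setminus\A$ and all $s$. Since $|\V_i\setminus\A|\geq\kappa$, these rows have rank $k$ by the proof of (a). Thus $\delta_i=0$.

The matrix of \eqref{eq:edge} therefore has a specialization of full column rank. So it has full column rank itself, and it keeps that rank at $\omega$.

Now put $Z_l=M$ for leaders. By \eqref{eq:mix}, each $j\in P$ broadcasts $y=g_{j,s}(\omega)Z_j$ in slot $s$. A follower $i\in P$ that hears $j$ also has $y=g_{j,s}(\omega)Z_i$. Thus, column by column, the differences $Z_i-M$ solve \eqref{eq:edge} at $\omega$. They must vanish, which proves both assertions.
\end{proof}

In a regular run, alarms advance one edge per stage among normal agents. Suppose that $H\geq n$ and that all inconsistent normal followers are initially alarmed. If a normal agent $u$ has $\alpha_u>n$, then every follower that reaches $u$ in $\D-\A$ is consistent. Applying Lemma~\ref{lem:code}(b) to the set of agents that reach $u$ in $\D-\A$ gives
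\begin{equation}
\label{eq:quiet}
\alpha_u>n\ \Longrightarrow\ \text{all packets of $u$ are correct,}
\end{equation}
together with $Z_u=M$ if $u$ is a follower. The following Lemma covers the agents that are alarmed early.

\begin{lemma}
\label{lem:audit}
Consider two regular runs, with misbehaving sets $\A,\B$ and blocks $M,M'$. Suppose that an agent $v\notin\A\cup\B$ has the same final view in both, and that $\alpha_v\leq H-n^2-n$. Then $M=M'$, provided one of the following holds:
\begin{enumerate}
\item[(i)] in both runs, every inconsistent normal follower is initially alarmed;
\item[(ii)] the subgraph induced on $S_f$ is undirected.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\theta\geq\alpha_v$, let $R(\theta)$ consist of the agents that have a path to $v$ in $\D-(\A\cup\B)$ on which every agent has alarm time at most $\theta$ in the first run. These sets contain $v$ and increase with $\theta$. Hence $R(\theta)=R(\theta+n)$ for some $\theta=\alpha_v+qn$ with $0\leq q<n$. Fix this $\theta$, and note that $\theta+n\leq H-n$. Put $R=R(\theta)$ and $U=\partial R\setminus(\A\cup\B)$.

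We first show that the members of $R$ have the same views in both runs after stage $H-n+1$. More precisely, if $x\in R$ has a defining path with $p\leq n-1$ edges, then its views after stage $H-p$ agree. For $p=0$ this is the hypothesis. For $p\geq1$, agent $x$ reports in stage $H-p+1$ of the first run, since $\alpha_x\leq\theta$. By induction, its successor on the path records the same report in the second run. Both agents are normal in that run too, so the report is again the view of $x$.

If $R$ contains a leader, its view includes the block, and $M=M'$. Assume therefore that $R\subseteq S_f$.

Since views determine alarm times, every $x\in R$ has $\alpha_x\leq\theta$ in both runs. Every $u\in U$ has $\alpha_u>\theta+n$ in the first run, as otherwise $u\in R(\theta+n)=R$. So $u$ is quiet in stage $\theta+n+1\leq H-n+1$. A member of $R$ records this, and hence $\alpha_u>\theta+n$ in the second run as well.

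A path from $R$ to $u$ in $\D-\A$ or $\D-\B$ would give $\alpha_u\leq\theta+n-1$ in the corresponding run. Thus $(\A,\B,R)$ is a one-way cut, and $|U|\geq\kappa$.

The packets of $U$ are recorded in $R$, so they are the same in both runs. They are also correct in both runs. Under (i) this follows from \eqref{eq:quiet}. Under (ii), a follower in $U$ would be an out-neighbor of $R$, so $U$ consists of leaders. Therefore $g(\omega)M=g(\omega)M'$ for every label $g$ broadcast by $U$, and Lemma~\ref{lem:code}(a) gives $M=M'$.
\end{proof}

These Lemmas yield the first Theorem, which applies to every digraph.

\begin{theorem}
\label{thm:load}
Fix $\D$, $\Le$, $F$ and $\K$. Under Assumption~\ref{as:alg}, Problem~\ref{prob} is solvable if and only if $\kappa\geq1$. In that case every solution has $W\geq d/\kappa$. Moreover, for each $\eps>0$ there are $T$, $G$, $\eta$ and $C$, all independent of $d$, for which Algorithm~\ref{alg} solves Problem~\ref{prob} with
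\[
W\leq(1+\eps)\frac{d}{\kappa}+C.
\]
The optimal load is thus $(1+o(1))d/\kappa$ as $d\to\infty$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:lower} gives the necessity and the lower bound.

If the run of a block is regular, every normal follower outputs that block. This follows from \eqref{eq:quiet} when $\alpha_i>n$, and from Lemma~\ref{lem:audit}(i) when $\alpha_i\leq n=H-n^2-n$. We show by induction that all runs are regular. Assume this for the earlier blocks of the period. We must check that steps 1 and 2 discard nothing sent by a normal agent.

\emph{Packets.} The packet $(0,0)$ is never charged, so $b_i(j,s)\leq n^{s-1}$ at all times. Suppose that, in an earlier block, a normal follower $i$ charged the slot-$s$ packet of a normal agent $j$. That packet was incorrect, so $j$ is a follower. By \eqref{eq:mix}, $j$ recorded an incorrect packet in an earlier slot. By \eqref{eq:quiet} we have $\alpha_j\leq n$, so $j$ charged that packet in the same block. At the start of the current block, therefore,
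\begin{equation}
\label{eq:count}
\begin{split}
b_i(j,s)&\leq\sum_{w\in\V_j}\sum_{s'<s}b_j(w,s')\\
&\leq(n-1)\sum_{s'<s}n^{s'-1}=n^{s-1}-1,
\end{split}
\end{equation}
and the packet of $j$ is recorded unchanged.

\emph{Reports.} The counters of a normal follower sum to at most $n^T-1$. Each earlier block in which it was inconsistent increased that sum. Hence a normal agent $j$ is initially alarmed in at most $n^T$ blocks, counting the current one. It reports in stage $h$ only if it is initially alarmed or has recorded a report in an earlier stage. The number of its stage-$h$ reports, counting the current block, is thus at most
\begin{equation}
\label{eq:reports}
n^T+(n-1)\sum_{h'=1}^{h-1}n^{T+h'-1}=n^{T+h-1}.
\end{equation}
None of them is discarded. This completes the induction, so every normal follower learns $m$.

\emph{Load.} Each slot and each stage takes one round, so $\eta=G(T+H)+1$. In each block an agent sends $T\sigma\ell$ symbols for the rows $y$, and at most $C_1$ symbols for labels and quiet words. By \eqref{eq:reports}, its reports in the entire period take at most $C_2\ell$ symbols. Neither $C_1$ nor $C_2$ depends on $G$ or $d$. Therefore
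\[
W\leq G(T\sigma\ell+C_1)+C_2\ell\leq\frac{T}{T-N}\,\frac{d}{\kappa}+\frac{C_2d}{G}+C,
\]
where $C=G(T\sigma+C_1)+C_2$. Choose $T$ with $T/(T-N)\leq1+\eps/2$, and then choose $G\geq2\kappa C_2/\eps$.
\end{proof}

Algorithm~\ref{alg} occasionally sends long words, at times that the adversary can choose. It therefore does not give a short unit-rate schedule. When links among followers work in both directions, it is enough to audit a few columns of each block, and these audits fit into a fixed schedule.

\begin{theorem}
\label{thm:rate}
Fix $\D$, $\Le$, $F$ and $\K$, and let Assumption~\ref{as:alg} hold. Suppose that $\kappa\geq1$ and that the subgraph induced on $S_f$ is undirected. Every unit-rate solution of Problem~\ref{prob} has $\eta\geq1+d/\kappa$. For each fixed $\eps>0$ there is a unit-rate solution with
\[
\eta\leq(1+\eps)\frac{d}{\kappa}+O(\log d)\qquad(d\to\infty).
\]
\end{theorem}

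\begin{proof}
The lower bound is Lemma~\ref{lem:lower}. For the upper bound, put $H=T+n^2+n$, $J=Nn^T$ and $G=TJ$, and choose $\K'$ with at least $G+2J$ elements. The leaders divide $m$ into $G$ blocks as before. They encode these entrywise into $G+2J$ blocks with a Reed--Solomon code, which corrects $J$ wrong blocks. Each coded block goes through step 1 of Algorithm~\ref{alg}. Steps 2 and 3 are replaced as follows.

\emph{Audits.} The labels, together with column $p$ of the packets, form a coding phase with $\ell=1$. The agents run an audit phase for every column in parallel, with alarm times $\alpha_i(p)$. An inconsistent follower is initially alarmed only for the first column in which its equations have no solution.

In stage $h$ an agent broadcasts a list with room for $n^{h-1}$ pairs, each consisting of a column index and a report. Omitted columns count as quiet, and an ill-formed list counts as empty. By induction on $h$, a normal agent has at most $n^h$ columns with $\alpha_i(p)\leq h$, so its list always fits. No report is discarded. A report on one column has length independent of $\ell$, so the audits take a fixed number $O(1+\log\ell)$ of one-symbol rounds.

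\emph{Charges and estimates.} Follower $i$ decodes by audit each column with $\alpha_i(p)\leq T$, now considering regular runs with arbitrary initial alarms. It adds $1$ to $b_i(j,s)$ if the corresponding recorded packet is incorrect in at least one column with $\alpha_i(p)\leq T-s$. Its estimate of the block is $Z_i$ if it is consistent, and $0$ otherwise.

We again show by induction that all runs are regular. In the earlier blocks, every audited column was decoded correctly by Lemma~\ref{lem:audit}(ii). Suppose that a normal follower $i$ charged the slot-$s$ packet of a normal agent $j$ because of column $p$. Then $j$ is a follower, and in some slot $s'<s$ it recorded a packet that is incorrect in column $p$. Since $j$ also hears $i$,
\[
\alpha_j(p)\leq\alpha_i(p)+1\leq T-s+1\leq T-s'.
\]
So $j$ charged that packet in the same block. Hence \eqref{eq:count} holds, and the current run is regular.

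An inconsistent normal follower has an incorrect packet in its first inconsistent column, and it charges that packet. There are thus at most $N(n^T-1)<J$ blocks in which some normal follower is inconsistent. In every other block all estimates are right, by Lemma~\ref{lem:code}(b) with $P=\V\setminus\A$. Reed--Solomon decoding then recovers $m$.

All messages have fixed lengths and are sent one symbol at a time. The number of rounds is
\[
(G+2J)\big(T\sigma\ell+O(1+\log\ell)\big)=\frac{T+2}{T-N}\,\frac{d}{\kappa}+O(\log d).
\]
Taking $T$ large completes the proof.
\end{proof}

The preceding bounds are useful only for very large $d$. Under strong robustness, a simple algorithm gives a bound for every $d$, with no restriction on the direction of links. It applies the polynomial acceptance rule of online error correction \cite{bcg} at each hop of certified propagation.

\begin{theorem}
\label{thm:finite}
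Let $\K=\R$ and $\gamma=r-2F\geq1$, and let $\beta\in\{1,\dots,\gamma\}$.
\begin{enumerate}
\item[(a)] If $\D$ is strongly $r$-robust with respect to $\Le$ and
\begin{equation}
\label{eq:finite}
\eta\geq\ceil{\frac{d}{\beta}}+\ceil{\frac{N}{\gamma-\beta+1}},
\end{equation}
then Problem~\ref{prob} has a unit-rate solution. An agent needs no information about $\D$ except its own index and those of its in-neighbors.
\item[(b)] For each $N$ there is a strongly $r$-robust digraph with $N$ followers on which every unit-rate solution satisfying Assumption~\ref{as:alg} has $\eta\geq1+(d+N-1)/\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Proof of (a):} Use the coordinates of $m$ as the coefficients of polynomials $P_1,\dots,P_{\ceil{d/\beta}}$ of degree less than $\beta$. Agent $i$ broadcasts $P_1(i),P_2(i),\dots$ in order, one per round, and is silent while it does not know the next polynomial. A follower accepts a polynomial $P$ of degree less than $\beta$ as $P_b$ once the $b$th values received from $F+\beta$ in-neighbors $j$ equal $P(j)$. At least $\beta$ of these senders are normal, so by induction on time $P=P_b$.

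Apply strong robustness repeatedly to the set of normal followers not yet listed. This orders them so that each has at least $r-F$ normal in-neighbors among the leaders and the earlier followers. Cut the list into consecutive groups of size $\gamma-\beta+1$, the last possibly smaller, and let the normal leaders form group $0$. A member of group $p\geq1$ has at least $r-F-(\gamma-\beta)=F+\beta$ normal in-neighbors in earlier groups. By induction on $p$ and $b$, it knows $P_b$ after round $p+b-1$ and has sent its $b$th value by round $p+b$. Under \eqref{eq:finite}, all normal followers know $m$ after $\eta-1$ rounds.

\emph{Proof of (b):} Name the followers $1,\dots,N$. The leaders are $\gamma$ agents named $1-\gamma,\dots,0$, together with two disjoint sets $\A$ and $\B$ of $F$ agents each. Leaders hear nobody, and follower $i$ hears $\A\cup\B\cup\{i-\gamma,\dots,i-1\}$. The smallest member of any set of followers has $r$ in-neighbors outside that set, so the digraph is strongly $r$-robust.

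Leader $j\in\{1-\gamma,\dots,0\}$ is at distance at least $D_j=\ceil{(N-j)/\gamma}$ from follower $N$. In the first period, only its first $\max(0,\eta-D_j)$ symbols can affect that follower. The numbers $D_j$ differ by at most one and sum to $N+\gamma-1$. So there are $\max(0,\gamma(\eta-1)-N+1)$ such symbols in total.

If this number is less than $d$, the dimension bound gives $m\neq m'$ for which all these symbols agree. Let $\A$ send its words for $m$, and let $\B$ send its words for $m'$. Follower $N$ then cannot distinguish reference $m$ with $\B$ misbehaving from reference $m'$ with $\A$ misbehaving.
\end{proof}

For $d=\beta=1$, condition \eqref{eq:finite} reads $\eta>\ceil{N/\gamma}$, which is sharp by (b). At $r=2F+1$ this is the condition $\eta>N$ of \cite{up}. For general $d$, take $\beta=\ceil{\gamma/2}$. The right side of \eqref{eq:finite} is then at most
\[
\ceil{2d/\gamma}+\ceil{2N/\gamma}\leq2+2(d+N-1)/\gamma,
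\]
which is twice the bound in (b).

Finally, all three algorithms can be combined with the saturated input of \cite{up}.

\begin{corollary}
Suppose that $\|f_r(\tau)-f_r(\tau-1)\|\leq u_M-\eps_0$ for all $\tau\geq1$, where $\eps_0>0$. In the setting of Theorem~\ref{thm:load}, \ref{thm:rate} or \ref{thm:finite}(a), let each normal follower apply
\[
u_i(\tau)=\frac{u_Mz}{\max(u_M,\|z\|)},\qquad z=f_r(\tau)-x_i(t_{\tau-1}).
\]
Then $\|u_i(\tau)\|\leq u_M$, the error $e(t)$ is nonincreasing, and $e(t)=0$ for all $t\geq t_0+\eta\ceil{e(t_0)/\eps_0}$.
\end{corollary}

\begin{proof}
Each normal follower learns $f_r(\tau)$ regardless of its state. Its error after the update is $\max(0,\|z\|-u_M)$, and $\|z\|\leq e(t_{\tau-1})+u_M-\eps_0$. Hence $e(t_\tau)\leq\max(0,e(t_{\tau-1})-\eps_0)$.
\end{proof}

\section{Examples}
\label{sec:examples}

In both examples the followers form a complete graph, so Theorems~\ref{thm:load} and~\ref{thm:rate} both apply.

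In the first example there are $\lambda\geq2F+1$ leaders, and every follower hears all of them. Exactly $\rho$ leaders hear every follower, and there are no other links into leaders. An $F$-local set that omits a follower has at most $F$ members, so $\kappa_1=\lambda-F$. In a one-way cut, $U$ contains no follower and no listening leader. Thus $U=\Le\setminus(\A\cup\B)$, and $\A\cup\B$ contains all $\rho$ listeners. It follows that
\[
\kappa=\begin{cases}\lambda-2F&\text{if }\rho\leq2F,\\ \lambda-F&\text{if }\rho\geq2F+1.\end{cases}
\]
For $\lambda=2F+1$, return links to $2F$ of the leaders leave the optimal $\eta$ at $(1+o(1))d$. Return links to the last leader divide it by $F+1$. Neither $\kappa_1$ nor strong robustness depends on $\rho$, so neither determines the cost.

In the second example each follower hears $2F+1$ leaders of its own, and the leaders hear nobody. This digraph is strongly $(2F+1)$-robust but not strongly $(2F+2)$-robust. Count the normal in-neighbors outside $R$ of one member of $R$, and one normal leader for each other member. This gives
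\[
|\partial R\setminus\A|\geq(N-|R|+F+1)+(|R|-1)=N+F.
\]
In a one-way cut we have $R=S_f\setminus(\A\cup\B)$. If $\A$ and $\B$ contain $a$ and $b$ followers respectively, each member of $R$ has at least $1+a+b$ leaders in $U$. Hence $|U|\geq|R|(1+a+b)\geq N$. Equality holds when $\A$ and $\B$ are disjoint and each consists of $F$ leaders of every follower. Thus $\kappa=N$, and the optimal $\eta$ is $(1+o(1))d/N$. Any unit-rate algorithm in which some agent broadcasts the whole reference value needs at least $d$ rounds.

\section{Conclusion}
\label{sec:conclusion}

For deterministic algorithms on a known digraph, semialgebraic in the real case, exact resilient tracking costs $(1+o(1))d/\kappa$ symbols per agent and update. A cut loses one adversarial set if an alarm can travel back across it, and two if it cannot. The same quantity is the optimal number of one-symbol steps per update when the links among followers are undirected. For other digraphs, $d/\kappa$ remains a lower bound on the number of steps, and we have not determined whether it is always attained. Reducing the constants in Theorems~\ref{thm:load} and~\ref{thm:rate} to polynomial size is also left open.

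\begin{thebibliography}{99}

\bibitem{leblanc} H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, ``Resilient asymptotic consensus in robust networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~4, 2013.

\bibitem{up} J. Usevitch and D. Panagou, ``Resilient leader-follower consensus with time-varying leaders in discrete-time systems,'' arXiv:1906.08254, 2019.

\bibitem{koo} C.-Y. Koo, ``Broadcast in radio networks tolerating Byzantine adversarial behavior,'' in \emph{Proc. ACM PODC}, 2004.

\bibitem{yi24} L. Yuan and H. Ishii, ``Reaching resilient leader-follower consensus in time-varying networks via multi-hop relays,'' arXiv:2411.09954, 2024.

\bibitem{yi25} L. Yuan and H. Ishii, ``Dynamic leader-follower consensus with adversaries: A multi-hop relay approach,'' arXiv:2511.19327, 2025.

\bibitem{tvb} L. Tseng, N. Vaidya, and V. Bhandari, ``Broadcast using certified propagation algorithm in presence of Byzantine faults,'' \emph{Inf. Process. Lett.}, vol.~115, 2015.

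\bibitem{pp} A. Pelc and D. Peleg, ``Broadcasting with locally bounded Byzantine faults,'' \emph{Inf. Process. Lett.}, vol.~93, no.~3, 2005.

\bibitem{pps} A. Pagourtzis, G. Panagiotakos, and D. Sakavalas, ``Reliable broadcast with respect to topology knowledge,'' in \emph{Proc. DISC}, 2014.

\bibitem{cy} N. Cai and R. W. Yeung, ``Network error correction,'' Parts I and II, \emph{Commun. Inf. Syst.}, vol.~6, 2006.

\bibitem{ktt} O. Kosut, L. Tong, and D. Tse, ``Polytope codes against adversaries in networks,'' arXiv:1112.3307, 2011.

\bibitem{khea} S. Kim, T. Ho, M. Effros, and A. S. Avestimehr, ``Network error correction with unequal link capacities,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, 2011.

\bibitem{tjbk} P. Tian, S. Jaggi, M. Bakshi, and O. Kosut, ``Arbitrarily varying networks: Capacity-achieving computationally efficient codes,'' arXiv:1605.01834, 2016.

\bibitem{lv} G. Liang and N. Vaidya, ``Byzantine broadcast in point-to-point networks using local linear coding,'' arXiv:1106.1845, 2011.

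\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{ms} A. Mitra and S. Sundaram, ``Secure distributed observers for a class of linear time invariant systems in the presence of Byzantine adversaries,'' in \emph{Proc. IEEE CDC}, 2016.

\bibitem{km} R. Koetter and M. M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol.~11, no.~5, 2003.

\bibitem{bh} Z. Beerliov\'a-Trub\'iniov\'a and M. Hirt, ``Efficient multi-party computation with dispute control,'' in \emph{Proc. TCC}, 2006.

\bibitem{bcg} M. Ben-Or, R. Canetti, and O. Goldreich, ``Asynchronous secure computation,'' in \emph{Proc. ACM STOC}, 1993.

\end{thebibliography}

\end{document}
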